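\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Quantum Filtering for Multiple Input Multiple Output Systems Driven by Gaussian Fields with Square-Integrable Time Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the quantum filter for an open system with bounded Hamiltonian and coupling operators, driven on a finite time interval by several boson fields in a jointly Gaussian state that need not be white, stationary or centred. The mean is any square-integrable function. The covariance is a bounded white part plus any square-integrable kernel allowed by the uncertainty relation. Any deterministic schedule of commuting output quadratures may be measured, and neither a rank condition nor a model of the source is needed. All memory terms come from one linear Wiener--Hopf equation that does not involve the system. The unnormalized filter is the average of a single linear equation for a system operator, and it is also the lowest level of an exact recursive hierarchy. Truncation at depth $N$ has trace-norm error $O(C^N/\sqrt{N!})$ in root mean square, with $C$ independent of the system dimension, and an example attains this order. Among Gaussian states with square-integrable mean and bounded covariance, the states treated are exactly those for which every quadrature record is a square-integrable signal plus white noise.
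\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum filter, or stochastic master equation, updates the state of an open system as its output is measured. The theory is due to Belavkin \cite{Bel92}. It rests on the Hudson--Parthasarathy calculus \cite{HP84}, and accounts based on a change of reference probability are given in \cite{BvH,BvHJ07}.

For Gaussian inputs, Nurdin \cite{Nur14} obtained the filter of a multiple input multiple output (MIMO) system in any zero-mean jointly Gaussian state with correlations proportional to $\delta(t-s)$, under rank assumptions on matrices built from the measurement. Nonzero means and squeezed sources are treated in \cite{GK10,DG14}. Gough and Rees \cite{GR26} recently derived the squeezed filter by Tomita--Takesaki theory, and \cite{OAG26} studies homodyne unravelling and estimation in squeezed thermal baths. In all of these works the input noise is white.

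Coloured inputs are usually handled by modelling their source and filtering the enlarged Markovian system \cite{GP94,GJN14}. Embeddings also underlie the reduced equations of \cite{Nur25} and the conditioned hierarchy of Link et al.\ \cite{Link22}, which eliminates finitely many damped cavity modes. Gross et al.\ \cite{GBSC22} give a conditional hierarchy for squeezed light in one wave packet, and \cite{BPP12} treats classical coloured noise through random coefficients. The hierarchies of \cite{Link22,GBSC22} are the closest earlier results. We know of no previous filtering equation for a Gaussian input specified only by a general correlation kernel.

This paper gives such an equation for quadrature covariances
\[
V(t)\delta(t-s)+K(t,s),\qquad 0\le s,t\le T,
\]
with $V$ bounded and $K$ square integrable. The kernel may have infinite rank, as for band-limited light. It may also be indefinite, as for squeezed light, so the filter cannot be obtained just by averaging white noise filters over a classical random signal. As in the Gaussian theorem of \cite{Nur14}, the system operators are bounded and there is no scattering term. That theorem is the case of zero mean, constant coefficients and $K=0$ of Theorem~\ref{thm:filter} below, which needs no rank assumption.

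Several of our tools come from the theory of unobserved systems. Hierarchies for Gaussian baths go back to Tanimura and Kubo \cite{TK89}, and their truncation is analysed in \cite{Vad26,ZC26}. Complex auxiliary noise appears in the positive $P$ representation \cite{DG80}, in its application to coloured squeezing \cite{RZ88}, and in the unravellings of \cite{SG02,Shao04,Til17}. The factorization in Lemma~\ref{lem:WH} is of the classical type found in \cite{GK70,Hit68}. The new step is to combine the auxiliary noise with this factorization so that it accounts exactly for observation of the output.

Section~\ref{sec:prelim} describes the field states, constructs the dynamics and poses the filtering problem. Section~\ref{sec:main} derives the filter, estimates the truncation error and characterizes the class of states. Section~\ref{sec:conclu} concludes.

\section{Preliminaries}
\label{sec:prelim}

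\textbf{Notation.} We fix $T<\infty$ and write $\imath=\sqrt{-1}$ and $\mathcal K=L^2([0,T];\mathbb R^{2n})$. The pairing $(f,g)=\int_0^Tf^\top g\,dt$ is bilinear, also for complex functions. Matrix functions are identified with multiplication operators, and kernels with integral operators. A kernel is \emph{causal} if it vanishes for $s>t$. The $L^p$ norm of a deterministic function or kernel is $\|\cdot\|_p$, with component indices counted as variables. Norms of random variables are written $\|\cdot\|_{L^p}$, and $\|\cdot\|_\tr$ is the trace norm. Time-ordered products and the exponential $\mathcal T\!\exp$ have later times on the left. Constants $C$ may change from line to line.

\subsection{Gaussian states with time correlations}

For $n$ boson fields $b=(b_1,\dots,b_n)^\top$, let $x$ be the column of quadratures $x_j=b_j+b_j^*$, $x_{n+j}=-\imath(b_j-b_j^*)$. The smeared fields $x(f)=\int f^\top x\,dt$, $f\in\mathcal K$, satisfy
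\[
[x(f),x(g)]=2\imath(f,Jg),\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
Let $\mu\in\mathcal K$, and let $\Sigma$ be a bounded symmetric operator on $\mathcal K$ with $\Sigma+\imath J\ge0$. Put $S=(\Sigma+\imath J)^{1/2}$. The Gaussian state $\omega$ with mean $\mu$ and covariance $\Sigma$ is represented by the vacuum $\Omega$ of the symmetric Fock space over the closed range of $S$, with
\[
x(f)=(\mu,f)+a(Sf)+a^*(Sf).
\]
The vectors $e^{\imath x(f)}\Omega$ are total in this space. We call $\omega$ \emph{admissible} if
\begin{equation}
\Sigma=V+K, \label{eq:class}
\end{equation}
where $V(t)$ is a bounded measurable real symmetric matrix and $K(t,s)=K(s,t)^\top$ is a real square-integrable kernel. For example, a stationary state is admissible if its spectral density matrix is bounded and differs from a constant by a square-integrable function. Except in Section~\ref{sec:converse}, $\omega$ is assumed admissible.

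Put $F(t)=V(t)+\imath J$. Test $F+K\ge0$ on $e^{\imath kt}f(t)$ and let $k\to\infty$. Since $K$ is compact, this gives $F\ge0$. Thus there is a white Gaussian state $\omega_0$ with mean zero and covariance $V$. The Cauchy--Schwarz inequality for $\Sigma+\imath J$, applied to $f$ and $J^\top f$, gives $\|f\|_2^4\le(f,\Sigma f)\|\Sigma\|\|f\|_2^2$. The same applies to $V$, so
\begin{equation}
\Sigma\ge\|\Sigma\|^{-1}I,\qquad V\ge\|V\|^{-1}I. \label{eq:lower}
\end{equation}

We shall pass from $\omega_0$ to $\omega$ by a formal Gaussian average with covariance $K$. A functional with values in a Banach space has \emph{type} $(A,c)$ if
\[
\Phi(\xi)=\sum_{k\ge0}\frac1{k!}\int\Phi_k(\mathbf s)\,\xi(s_1)\cdots\xi(s_k)\,d\mathbf s,
\qquad \|\Phi_k(\mathbf s)\|\le Ac^k,
\]
with symmetric kernels $\Phi_k$. Here each $s_i$ includes a component index. For $\theta\in L^1([0,T];\mathbb C^{2n})$, let $\mathfrak m^\theta_k(\mathbf s)$ be the sum, over partitions of $\{1,\dots,k\}$ into singletons and pairs, of the product of $\theta(s_i)$ over singletons and $K(s_i,s_j)$ over pairs. Define
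\[
\mathsf M_\theta\Phi=\sum_{k\ge0}\frac1{k!}\int\Phi_k\,\mathfrak m_k^\theta\,d\mathbf s .
\]
The series converges absolutely, because
\begin{equation}
\sum_{k\ge0}\frac{c^k}{k!}\|\mathfrak m^\theta_k\|_1\le\exp\bigl(c\|\theta\|_1+\tfrac12c^2\|K\|_1\bigr). \label{eq:moments}
\end{equation}
The functional $\xi\mapsto\mathsf M_{\theta+\xi}\Phi$ has kernels $\sum_l\frac1{l!}\int\Phi_{k+l}(\mathbf s,\mathbf r)\mathfrak m_l^\theta(\mathbf r)\,d\mathbf r$. We say that functionals \emph{converge boundedly} if they have a common type and their kernels converge almost everywhere. By \eqref{eq:moments} and dominated convergence, the map $\Phi\mapsto\mathsf M_{\theta+\,\cdot}\,\Phi$ preserves bounded convergence.

\subsection{The joint evolution}

The system has a separable Hilbert space $\mathfrak h$, initial density operator $\rho$, bounded Hamiltonian $H$ and bounded coupling operators $L_1,\dots,L_n$. The joint initial state is $\varpi=\rho\otimes\omega$. We also use $\omega$ and $\omega_0$ for partial expectations over the field. With
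\[
R_j=\tfrac{\imath}{2}(L_j-L_j^*),\qquad R_{n+j}=\tfrac12(L_j+L_j^*),
\]
the interaction is $\sum_j(L_jb_j^*-L_j^*b_j)=-\imath R^\top x$.

When $K\ne0$ the field increments are not independent, so we construct the evolution directly, as a time-ordered exponential in the sense of Holevo \cite{Hol92}. For a partition $\mathcal P$ of $[0,t]$ into intervals $\Delta$, put
\[
U_{\mathcal P}=\prod_{\Delta\in\mathcal P}u_\Delta,\qquad
u_\Delta=\exp\Bigl(-\imath|\Delta|H-\imath R^\top\!\int_\Delta x\,ds\Bigr).
\]
Finite particle vectors are analytic for these exponents, so the factors are unitary.

\begin{proposition}
\label{prop:U}
As the mesh of $\mathcal P$ tends to zero, $U_{\mathcal P}$ converges strongly to a unitary $U(t)$. For $s\le t$, the operator $U(t)U(s)^*$ commutes with $e^{\imath x(f)}$ whenever $f$ is supported in $[0,s]$.
\end{proposition}

\begin{proof}
Let $P$ be a polynomial in the fields with bounded system operators as coefficients, and let $P[\xi]$ be obtained by substituting $x+\xi$ for $x$. Wick's theorem gives
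\begin{equation}
\omega(P[\xi])=\mathsf M_{\mu+\xi}\,\omega_0(P[\cdot]),\qquad
P(v\otimes\Omega)=\bigoplus_{k\ge0}\frac{S^{\otimes k}P_kv}{\sqrt{k!}}, \label{eq:Wick}
\end{equation}
where $v\in\mathfrak h$ and the $P_k$ are the kernels of $\omega(P[\cdot])$. The first identity splits each contraction into its $F$ and $K$ parts, and the second is normal ordering. Both extend to finite products of bounded system operators, factors $u_\Delta^{\pm1}$, and Weyl operators with bounded test functions. Indeed, in the power series of such a product the terms of degree $k$ contribute at most $C^{k+1}\sqrt{k!}/k!$, even after all contractions are replaced by their absolute values.

Let $r=\max_a\|R_a\|$. By Duhamel's formula and unitarity, every partial derivative of order $k$ of $U_{\mathcal P}[\xi]$ in the real variables $\int_\Delta\xi_a$ has norm at most $r^k$. So $\omega_0(U_{\mathcal P}[\cdot])$ has type $(1,r)$. The white state factorizes over the intervals and its odd moments vanish. At $\xi=0$,
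\[
\omega_0(u_\Delta)=I-\int_\Delta\bigl(\imath H+\tfrac12R^\top FR\bigr)ds+O(|\Delta|^2),\qquad
\partial_a\omega_0(u_\Delta)=-\imath R_a+O(|\Delta|).
\]
Distinct times $s_1,\dots,s_k$ eventually lie in distinct intervals. Multiplying these expansions therefore shows that $\omega_0(U_{\mathcal P}[\xi])$ converges boundedly to
\begin{equation}
\mathcal T\!\exp\int_0^t\bigl(-\imath H-\tfrac12R^\top FR-\imath R^\top\xi\bigr)ds. \label{eq:symbol}
\end{equation}
By \eqref{eq:Wick}, $\omega(U_{\mathcal P}[\cdot])$ also converges boundedly. Hence each $k$-particle component of $U_{\mathcal P}(v\otimes\Omega)$ converges and has norm at most $C^{k+1}\|v\|/\sqrt{k!}$. The vector thus converges in norm.

Since $U_{\mathcal P}e^{\imath x(f)}=e^{\imath x(f)}U_{\mathcal P}[-2Jf]$, the same argument with mean $\mu-2Jf$ gives convergence on $v\otimes e^{\imath x(f)}\Omega$. These vectors are total. The argument applies equally to $U_{\mathcal P}^*$, so the limit is unitary. For the last assertion, use partitions having $s$ as a division point.
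\end{proof}

\begin{remark}
\label{rem:HP}
If $K=0$ and $\mu=0$, then $S$ is a multiplication operator and we have a generalized Araki--Woods representation. By \eqref{eq:symbol}, the matrix elements of $U(t)$ between exponential vectors are those of the solution of the Hudson--Parthasarathy equation
\[
dU=-\bigl((\imath H+\tfrac12R^\top FR)dt+\imath R^\top x\,dt\bigr)U,
\]
where $x\,dt$ is an It\^o increment. For constant $V$ this is the model of \cite{Nur14}.
\end{remark}

\subsection{The filtering problem}

A measurement schedule is a deterministic measurable real $m\times2n$ matrix $G(t)$ with
\begin{equation}
GJG^\top=0,\qquad GVG^\top=I_m. \label{eq:G}
\end{equation}
It is bounded, by \eqref{eq:lower}. The first condition says that the measured quadratures commute.

\begin{remark}
The second condition loses no generality. Given any bounded measurable $G_0$ with $G_0JG_0^\top=0$, put $G_1=(G_0VG_0^\top)^{-1/2}G_0$, with the inverse taken on the range. This does not change the information in the record. The matrix $P=G_1VG_1^\top$ is a projection, and $PG_1=G_1$. If $P\ne I$, adjoin $m$ uncoupled vacuum fields with amplitude quadratures $q'$, and measure $G_1x+(I-P)q'$. Then \eqref{eq:G} holds and only independent noise has been added to the record. So even measurements of time-varying rank are covered.
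\end{remark}

The measured output is $Y(h)=U(T)^*x(G^\top h)U(T)$, $h\in L^2([0,T];\mathbb R^m)$, and we write $Y(h)=\int h^\top dY$. Let $\mathscr Y_t$ be the commutative von Neumann algebra generated by the $e^{\imath Y(h)}$ with $h$ supported in $[0,t]$. For such $h$, Proposition~\ref{prop:U} lets us replace $U(T)$ by $U(t)$. Hence $j_t(X)=U(t)^*XU(t)$ commutes with $\mathscr Y_t$ for every bounded system operator $X$.

We seek $\pi_t(X)=\varpi(j_t(X)|\mathscr Y_t)$, which is characterized by $\varpi(\pi_t(X)Z)=\varpi(j_t(X)Z)$ for all $Z\in\mathscr Y_t$. By the spectral theorem we regard $Y$ as a classical process with law $\mathbb P$, and $\mathscr Y_t$ as its filtration.

\section{Main results}
\label{sec:main}

We first compute the characteristic functional of the output. We then construct a classical process with the same functional, and from it obtain the recursive filter and its approximations.

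Put $\tilde L=-\imath GFR$, and define superoperators on the trace class of $\mathfrak h$ by
\begin{gather*}
\mathcal L\tau=-\imath[H,\tau]+\sum_{a,b}F_{ab}\bigl(R_b\tau R_a-\tfrac12R_aR_b\tau-\tfrac12\tau R_aR_b\bigr),\\
\mathcal C_a\tau=-\imath[R_a,\tau],\qquad
\mathcal H_j\tau=\tilde L_j\tau+\tau\tilde L_j^*,\qquad
\mathcal D=\mathcal C-G^\top\mathcal H .
\end{gather*}
Time arguments are suppressed. Each of these is a linear combination of finitely many \emph{fixed} bounded superoperators, with bounded deterministic coefficients. This reduces our trace-norm estimates to scalar ones.

\subsection{The characteristic functional of the output}

\begin{proposition}
\label{prop:char}
Let $h$ be real, bounded and supported in $[0,t]$, and put
\[
\Phi_{t,h}(\xi)=\Bigl(\mathcal T\!\exp\int_0^t\bigl(\mathcal L+\imath h^\top\mathcal H+\xi^\top\mathcal C\bigr)ds\Bigr)\rho .
\]
Then, with $f=G^\top h$,
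\begin{equation}
\varpi\bigl(j_t(X)e^{\imath Y(h)}\bigr)
=e^{\imath(\mu,f)-(f,\Sigma f)/2}\,\Tr\bigl(X\,\mathsf M_{\mu+\imath Kf}\Phi_{t,h}\bigr). \label{eq:char}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi_{\mathcal P}(\xi)=\Tr\bigl(\rho\,\omega_0(U_{\mathcal P}[\xi]^*Xe^{\imath x(f)}U_{\mathcal P}[\xi])\bigr)$ for real $\xi$. As before, it has type $(\|X\|,2r)$. By \eqref{eq:Wick},
\[
\varpi(U_{\mathcal P}^*Xe^{\imath x(f)}U_{\mathcal P})
=\mathsf M_\mu\bigl[e^{\imath(f,\cdot)}\Psi_{\mathcal P}\bigr]
=e^{\imath(\mu,f)-(f,Kf)/2}\,\mathsf M_{\mu+\imath Kf}\Psi_{\mathcal P}.
\]
In the last step, singletons and pairs inside the exponential give the scalar factor, and pairs joining it to $\Psi_{\mathcal P}$ shift the mean.

The white expectation is a composition of the maps $X\mapsto\omega_0(u_\Delta[\xi]^*Xe^{\imath x(f1_\Delta)}u_\Delta[\xi])$. Expand such a map at $\xi=0$. The contraction of the Weyl operator with itself gives $-\frac12X\int_\Delta|h|^2$, because $GFG^\top=I$. Its contractions with $u_\Delta$ and $u_\Delta^*$ give
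\[
\int_\Delta\bigl(Xh^\top GFR-R^\top FG^\top hX\bigr)ds
=\imath\int_\Delta\sum_jh_j(X\tilde L_j+\tilde L_j^*X)\,ds .
\]
The remaining terms of order $|\Delta|$ give the dual of $\mathcal L$. The predual of the map is therefore
\[
I+\int_\Delta\bigl(\mathcal L+\imath h^\top\mathcal H-\tfrac12|h|^2\bigr)ds+O(|\Delta|^2),
\]
and its derivative in $\int_\Delta\xi_a$ is $\mathcal C_a+O(|\Delta|)$. Thus $\Psi_{\mathcal P}$ converges boundedly to $e^{-(h,h)/2}\Tr(X\Phi_{t,h})$. Since $(h,h)=(f,Vf)$, Proposition~\ref{prop:U} gives \eqref{eq:char}.
\end{proof}

\subsection{A Wiener--Hopf equation and the reference probability}

Put $\Gamma=G^\top G$.

\begin{lemma}
\label{lem:WH}
There is a unique causal square-integrable $2n\times2n$ kernel $\Pi$ such that
\begin{equation}
\Pi(t,s)+\int_0^t\Pi(t,u)\Gamma(u)K(u,s)\,du=K(t,s)\qquad\text{for a.e. }s<t. \label{eq:WH}
\end{equation}
The kernel $\Theta=(I-\Pi\Gamma)^{-1}\Pi$ is causal and square integrable, and
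\begin{equation}
\Theta=(I+\Theta\Gamma)\Pi=\Pi(I+\Gamma\Theta),\qquad
K=\Theta+\Theta^\top+\Theta\Gamma\Theta^\top. \label{eq:factor}
\end{equation}
\end{lemma}

\begin{proof}
Let $K_t=1_{[0,t]}K1_{[0,t]}$. On functions supported in $[0,t]$, the operator $I+GK_tG^\top$ is a compression of $G\Sigma G^\top$. The latter is at least $(\|\Sigma\|\|V\|)^{-1}I$, by \eqref{eq:lower} and \eqref{eq:G}. Hence
\[
(I+\Gamma K_t)^{-1}=I-G^\top(I+GK_tG^\top)^{-1}GK_t
\]
exists, and is bounded and norm continuous in $t$. The unique solution of \eqref{eq:WH} is $\Pi(t,\cdot)=K(t,\cdot)1_{[0,t]}(I+\Gamma K_t)^{-1}$, which is square integrable.

Causal square-integrable kernels are quasinilpotent. So the Neumann series defines $\Theta$, gives the first two identities, and shows that $I+\Theta\Gamma=(I-\Pi\Gamma)^{-1}$. By \eqref{eq:WH}, the kernel $A=(I-\Pi\Gamma)K-\Pi$ vanishes for $s<t$. Therefore so does
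\[
A(I-\Gamma\Pi^\top)-\Pi^\top
=(I-\Pi\Gamma)K(I-\Gamma\Pi^\top)-\Pi-\Pi^\top+\Pi\Gamma\Pi^\top .
\]
The right side is a symmetric square-integrable kernel, so it is zero. Multiplying it by $I+\Theta\Gamma$ on the left and by $I+\Gamma\Theta^\top$ on the right gives the formula for $K$.
\end{proof}

Let $W$ be a standard $m$-dimensional Wiener process, and set
\[
\hat x(t)=\mu(t)+\int_0^t\Theta(t,s)G(s)^\top dW(s),\qquad dY=G\hat x\,dt+dW .
\]
Let $\mathbb Q$ be the resulting law of $Y$. It is Gaussian, with mean rate $G\mu$ and covariance
\[
(I+G\Theta G^\top)(I+G\Theta^\top G^\top)=G\Sigma G^\top .
\]
So $\mathbb Q$ is the law that the record would have without the system. It will be our reference probability. Since $\Pi G^\top(I+G\Theta G^\top)=\Theta G^\top$, both $\hat x$ and $W$ are causal functions of the record:
\begin{equation}
\hat x(t)=\mu(t)+\int_0^t\Pi(t,s)G(s)^\top\bigl(dY(s)-G(s)\mu(s)ds\bigr),\qquad dW=dY-G\hat x\,dt. \label{eq:xhat}
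\end{equation}

Adjoin an independent complex Wiener process $\beta$ in $\mathbb C^{2n}$, with $d\beta\,d\bar\beta^\top=I\,dt$ and $d\beta\,d\beta^\top=0$. We write $\E$ for expectation under $\mathbb Q$ and the law of $\beta$, and $\E_\beta$ for the average over $\beta$ alone. Let $\mathcal G_l$ be the $L^2$ closure of the polynomials of degree at most $l$ in $W,\beta,\bar\beta$. We use two standard facts \cite[Chapters 5 and 6]{Jan97}. On $\mathcal G_l$ one has $\|y\|_{L^p}\le C_p^l\|y\|_{L^2}$ for $p<\infty$, and convergence in probability within $\mathcal G_l$ implies convergence in $L^2$.

An \emph{integrator} is a complex scalar process $dA=\alpha\,dt+c^\top dB$. Here $B$ is the standard real Wiener process formed from $W$ and $\beta$, $c$ is deterministic, $\alpha(t)\in\mathcal G_1$ is adapted, and
\[
\|\alpha(t)\|_{L^2}\le\lambda(t),\qquad |c(t)|\le\lambda(t)
\]
for some square-integrable function $\lambda\ge1$. Only finitely many integrators occur below. We choose one $\lambda$ for all of them, with also $\lambda(t)\ge\|\Pi(t,\cdot)\|_2$, and put
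\[
\Lambda(t)=\int_0^t\lambda^2ds,\qquad b_l(t)=\sqrt{\Lambda(t)^l/l!},\qquad C_0=2+6\sqrt{\Lambda(T)}.
\]

\begin{lemma}
\label{lem:iter}
Let $A$ be an integrator, and let $y_s\in\mathcal G_l$ be progressive with $\|y_s\|_{L^2}\le b_l(s)$ for $s\le t$. Then $\int_0^ty\,dA\in\mathcal G_{l+1}$ and
\[
\Bigl\|\sup_{s\le t}\Bigl|\int_0^sy\,dA\Bigr|\Bigr\|_{L^2}\le C_0\,b_{l+1}(t).
\]
\end{lemma}

\begin{proof}
The statement on the degree follows by approximation with step processes. By Doob's inequality, the martingale part contributes at most $2(\int_0^t\lambda^2b_l^2)^{1/2}=2b_{l+1}(t)$. Multiplication by $\alpha(s)$ is the sum of a scalar, a creation operator and an annihilation operator, so its norm on $\mathcal G_l$ is at most $3\sqrt{l+1}\,\lambda(s)$. As $\lambda\le\lambda^2$, the drift contributes at most
\[
3\sqrt{l+1}\int_0^t\lambda^2b_l\,ds=\frac{6(l+1)}{l+2}\sqrt{\Lambda(t)}\,b_{l+1}(t). \qedhere
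\]
\end{proof}

\subsection{The filter as an average of a linear equation}

The following result takes the place of the quantum Kallianpur--Striebel formula.

\begin{theorem}
\label{thm:average}
Let $\omega$ be admissible, let $H$ and $L$ be bounded, and let $G$ satisfy \eqref{eq:G}. Choose $\epsilon>0$ with $4\epsilon\|G\Pi\|_2\le1$, and put $\zeta(t)=\epsilon\int_0^t\Pi(t,s)\,d\bar\beta(s)$. The linear equation
\begin{equation}
d\tilde\varrho=\bigl(\mathcal L+(\hat x+\zeta)^\top\mathcal C\bigr)\tilde\varrho\,dt
+dW^\top(\mathcal H+G\zeta)\tilde\varrho+\epsilon^{-1}d\beta^\top\mathcal D\tilde\varrho,
\qquad\tilde\varrho_0=\rho, \label{eq:particle}
\end{equation}
has a solution with $\sup_t\E\|\tilde\varrho_t\|_\tr^3<\infty$. Put $\varrho_t=\E_\beta\tilde\varrho_t$. Then $\varrho_t\ge0$, the law $\mathbb P$ has density $\Tr\varrho_t$ with respect to $\mathbb Q$ on $\mathscr Y_t$, and
\[
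\pi_t(X)=\frac{\Tr(X\varrho_t)}{\Tr\varrho_t}\qquad\mathbb P\text{-a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Define
\begin{gather*}
d\Xi=(\hat x+\zeta)dt+\epsilon^{-1}d\beta,\qquad d\Upsilon=dY-G\,d\Xi,\\
\mathcal E_t=\exp\Bigl(\int_0^t(G\zeta)^\top dW-\tfrac12\int_0^t\zeta^\top\Gamma\zeta\,ds\Bigr),
\end{gather*}
and solve
\begin{equation}
d\tau=\bigl(\mathcal L\,dt+d\Xi^\top\mathcal C+d\Upsilon^\top\mathcal H\bigr)\tau,\qquad\tau_0=\rho, \label{eq:tau}
\end{equation}
by its Picard series. The $l$th term is a sum of at most $C^l$ expressions. Each is a product of $l$ fixed superoperators applied to $\rho$, multiplied by an $l$-fold iterated integral of integrators. By Lemma~\ref{lem:iter}, the trace norm of the $l$th term has $L^p$ norm at most $C^l/\sqrt{l!}$, with $C$ depending on $p$. So the series converges in every $L^p$, $p<\infty$, uniformly in $t$.

If $s_i$ are the singular values of $G\Pi$, integrating first over $W$ gives
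\[
\E|\mathcal E_t|^4\le\E\,e^{6\|G\zeta\|_2^2}=\prod_i(1-6\epsilon^2s_i^2)^{-1}\le2 .
\]
It\^o's product rule shows that $\tilde\varrho=\mathcal E\tau$ solves \eqref{eq:particle}. H\"older's inequality gives the moment bound.

\emph{A Gaussian integral.} Let $h$ be as in Proposition~\ref{prop:char}. Put $g=\imath h$ and
\[
M=\mathcal E_t\,e^{Y(g)}/\E e^{Y(g)} .
\]
We claim that, for $\phi$ and $\psi$ square integrable and supported in $[0,t]$,
\begin{equation}
\E\bigl[Me^{\Xi(\phi)+\Upsilon(\psi)}\bigr]
=\exp\Bigl((\mu+KG^\top g,\phi)+\tfrac12(\phi,K\phi)+(g,\psi)+\tfrac12(\psi,\psi)\Bigr), \label{eq:key}
\end{equation}
where $\Xi(\phi)=\int\phi^\top d\Xi$, and similarly for the other processes. Put
\[
w=g+G\Theta^\top G^\top g,\qquad v=\psi+G\Theta^\top\phi,\qquad\chi=\phi-G^\top\psi .
\]
These functions are supported in $[0,t]$, and
\[
M=\mathcal E_te^{W(w)-(w,w)/2},\qquad
\Xi(\phi)+\Upsilon(\psi)=(\mu,\phi)+W(v)+(\zeta,\chi)+\epsilon^{-1}\beta(\chi).
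\]
Fubini's theorem applies because $M\in L^4$. Integration over $W$ leaves the exponential of
\[
(\mu,\phi)+\tfrac12(v,v)+(v,w)+(\zeta,z)+\epsilon^{-1}\beta(\chi),
\]
where
\[
z=\chi+G^\top(v+w)=(I+\Gamma\Theta^\top)(\phi+G^\top g).
\]
Integration over $\beta$ replaces the last two terms of the exponent by $(z,\Pi\chi)$. By \eqref{eq:factor}, this equals $(\phi+G^\top g,\Theta\chi)$. On expanding, the terms $(\phi,\Theta G^\top\psi)$ cancel, and so do the terms $(G^\top g,\Theta G^\top\psi)$. What remains is the exponent in \eqref{eq:key} with $\Theta+\Theta^\top+\Theta\Gamma\Theta^\top$ in place of $K$. Now \eqref{eq:factor} proves the claim.

\emph{Identification.} An iterated It\^o integral of integrators $A_1,\dots,A_l$ is the limit in probability of the sums
\[
\sum_{\Delta_1<\dots<\Delta_l}A_l(\Delta_l)\cdots A_1(\Delta_1)
\]
of products of increments over distinct intervals of a partition. These sums lie in $\mathcal G_l$, so they converge in $L^2$. We may therefore integrate against $M$ before taking the limit.

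Differentiating \eqref{eq:key} expresses the resulting moments by Wick's rule. The white covariance $(\psi,\psi)$ contributes nothing, since the intervals are distinct. Thus each $d\Upsilon$ is replaced by $g\,ds$, and each product of $k$ factors $d\Xi$ by $\mathfrak m_k^\theta\,d\mathbf s$, with $\theta=\mu+KG^\top g$. These densities are integrable, so the sums converge to integrals over the simplex. Summing the Picard series, with absolute convergence given by \eqref{eq:moments}, we find
\[
\E[M\tau_t]=\mathsf M_{\mu+\imath KG^\top h}\Phi_{t,h}.
\]
The scalar factor in \eqref{eq:char} is $\E e^{\imath Y(h)}$. Consequently
\[
\varpi\bigl(j_t(X)e^{\imath Y(h)}\bigr)=\E\bigl[\Tr(X\varrho_t)e^{\imath Y(h)}\bigr].
\]
By uniqueness of Fourier transforms and a monotone class argument, $e^{\imath Y(h)}$ may be replaced by any bounded measurable function of the record up to time $t$. Taking $X$ in a countable dense set of rank-one projections gives $\varrho_t\ge0$. Taking $X=I$ gives the density, and the formula for $\pi_t$ follows.
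\end{proof}

\begin{remark}
The average over $k$ independent copies of $\beta$ estimates $\Tr(X\varrho_t)$ without bias, with mean square error at most $C\|X\|^2/k$ under the reference probability. The free parameter $\epsilon$ keeps the variance finite however strong the squeezing is.
\end{remark}

\subsection{The Zakai and Kushner--Stratonovich equations}

We now remove the auxiliary noise. Consider families of adapted trace-class processes $\varrho_t(\bff)$, indexed by finite lists $\bff=(f_1,\dots,f_k)$ in $\mathcal K$. We require that they be symmetric and multilinear in $\bff$, that each $\Tr(X\varrho_t(\bff))$ have a continuous version, and that for some constant $A$
\begin{equation}
\E\|\varrho_t(\bff)\|_\tr^2\le A^{k+1}k!\prod_{i=1}^k\|f_i\|_2^2\qquad\text{for all }t,\ k,\ \bff. \label{eq:growth}
\end{equation}
Let $\Pi_{t,a}\in\mathcal K$ be the $a$th row of $\Pi(t,\cdot)$. Define
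\begin{align*}
(\nabla_a\varrho)_t(\bff)&=\varrho_t(\bff,\Pi_{t,a}),\qquad\qquad \mathcal B=\mathcal H+G\nabla,\\
(\mathcal A\varrho)_t(\bff)&=\bigl((\mathcal L+\hat x^\top\mathcal C+\mathcal C^\top\nabla)\varrho\bigr)_t(\bff)
+\sum_{i=1}^kf_i(t)^\top\mathcal D\,\varrho_t(\bff\setminus f_i),
\end{align*}
where $\bff\setminus f_i$ omits the $i$th entry. Expanding $\Pi_{t,a}$ in an orthonormal basis gives a progressive version of $\nabla_a\varrho$. The equations below are understood after taking the trace against an arbitrary bounded $X$.

\begin{theorem}
\label{thm:filter}
Let $\omega$ be admissible, let $H$ and $L$ be bounded, and let $G$ satisfy \eqref{eq:G}. Define $\Pi$ by \eqref{eq:WH}, and $\hat x$ and $W$ by \eqref{eq:xhat}. The quantum Zakai hierarchy
\begin{equation}
d\varrho_t(\bff)=(\mathcal A\varrho)_t(\bff)\,dt+dW^\top(\mathcal B\varrho)_t(\bff), \label{eq:Zakai}
\end{equation}
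with $\varrho_0(\emptyset)=\rho$ and $\varrho_0(\bff)=0$ for $k\ge1$, has exactly one solution satisfying \eqref{eq:growth}. Its lowest level $\varrho_t(\emptyset)$ is the operator $\varrho_t$ of Theorem~\ref{thm:average}.

Under $\mathbb P$, the normalized family $\hat\rho_t(\bff)=\varrho_t(\bff)/\Tr\varrho_t$ gives $\pi_t(X)=\Tr(X\hat\rho_t(\emptyset))$ and satisfies the quantum Kushner--Stratonovich hierarchy
\begin{equation}
d\hat\rho_t(\bff)=(\mathcal A\hat\rho)_t(\bff)\,dt+d\nu^\top\bigl((\mathcal B\hat\rho)_t(\bff)-\gamma_t\,\hat\rho_t(\bff)\bigr), \label{eq:KS}
\end{equation}
where
\[
\gamma_t=\Tr(\mathcal B\hat\rho)_t(\emptyset),\qquad d\nu=dY-(G\hat x+\gamma)\,dt .
\]
The innovations process $\nu$ is a standard $\mathscr Y_t$-Wiener process under $\mathbb P$.
\end{theorem}

\begin{proof}
\emph{Existence.} Put
\[
p_t(\bff)=\prod_{i=1}^k\Bigl(\epsilon\int_0^tf_i^\top d\bar\beta\Bigr),\qquad
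\varrho_t(\bff)=\E_\beta\bigl[p_t(\bff)\tilde\varrho_t\bigr].
\]
Wick's rule gives $\E|p_t(\bff)|^2\le\epsilon^{2k}k!\prod_i\|f_i\|_2^2$, so \eqref{eq:growth} follows from the Cauchy--Schwarz inequality. Since $d\bar\beta\,d\bar\beta^\top=0$, the process $p(\bff)$ has no drift, and
\[
d\bigl(p(\bff)\tilde\varrho\bigr)=p(\bff)\,d\tilde\varrho+\tilde\varrho\,dp(\bff)
+\sum_ip(\bff\setminus f_i)\,f_i^\top\mathcal D\tilde\varrho\,dt .
\]
All integrands are square integrable, by the third moment bound on $\tilde\varrho$ and H\"older's inequality. Hence $\E_\beta$ removes the integrals against $\beta$ and $\bar\beta$, and commutes with those against $dt$ and $dW$. Finally $\zeta_a(t)p_t(\bff)=p_t(\bff,\Pi_{t,a})$, so each factor $\zeta_a$ in \eqref{eq:particle} becomes $\nabla_a$. This gives \eqref{eq:Zakai}.

\emph{Uniqueness.} Let $\delta$ be the difference of two solutions. Let $\vartheta$ be the first time at which $\int_0^t|\hat x|^2ds$ reaches a given level, or $T$ if it never does. Let $d_k(t)$ be the supremum of
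\[
\E\bigl[\,|\Tr(X\delta_s(\bff))|^2\,;\ s\le\vartheta\,\bigr]
\]
over $s\le t$, $\|X\|\le1$ and lists of $k$ unit vectors, and put $d_{-1}=0$. The It\^o isometry and the Cauchy--Schwarz inequality give
\[
d_k(t)\le C\int_0^t\bigl(k^2d_{k-1}+d_k+d_{k+1}\bigr)\,d\Lambda ,
\]
with $C$ independent of $k$. Thus $e_k=\max_{i\le k}d_i/i!$ satisfies $e_k\le A^{k+1}$ for some $A\ge1$, and $e_k(t)\le3C(k+1)\int_0^te_{k+1}\,d\Lambda$. Iterating $j$ times,
\[
e_k(t)\le\binom{k+j}{j}A^{k+1}\bigl(3CA\Lambda(t)\bigr)^j .
\]
So all $e_k$ vanish while $3CA\Lambda(t)<1$. Restarting finitely many times covers $[0,T]$. Letting the level in the definition of $\vartheta$ tend to infinity gives $\delta=0$.

\emph{Normalization.} The ranges of $\mathcal L$ and $\mathcal C_a$ are traceless. The density process of $\mathbb P$ therefore satisfies $d\Tr\varrho_t=dW^\top\Tr(\mathcal B\varrho)_t(\emptyset)$. It is a continuous nonnegative $\mathbb Q$-martingale, and $\mathbb P$-almost surely it does not reach zero. By Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.11]{JS03}, $\nu=W-\int\gamma\,dt$ is a continuous local martingale under $\mathbb P$. Its bracket is $tI$, so it is a Wiener process. It\^o's rule for the quotient, with $d\Tr\varrho=(\Tr\varrho)\gamma^\top dW$, gives \eqref{eq:KS}.
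\end{proof}

Write $\pi_t(X;f)=\Tr(X\hat\rho_t(f))$, and let $\mathcal L^\dagger$ be the dual of $\mathcal L$. The lowest level of \eqref{eq:KS} then reads
\begin{align*}
d\pi_t(X)={}&\Bigl(\pi_t(\mathcal L^\dagger X)+\imath\sum_a\bigl(\hat x_a\,\pi_t([R_a,X])+\pi_t([R_a,X];\Pi_{t,a})\bigr)\Bigr)dt\\
&+\sum_j\Bigl(\pi_t(\tilde L_j^*X+X\tilde L_j)+\sum_aG_{ja}\,\pi_t(X;\Pi_{t,a})-\gamma_j\,\pi_t(X)\Bigr)d\nu_j .
\end{align*}

\begin{remark}
If $K=0$, then $\Pi=0$ and $\hat x=\mu$, and this equation closes. For $\mu=0$ and constant $V$ and $G$ it is the filter of \cite[Section 3.3]{Nur14}. In the notation used there, $\tilde L=\tilde G^\#L_{N,M}=K_{\tilde W}^\top L_{\tilde W}$ once the record has unit variance rate.

The additional rank assumptions of \cite{Nur14} are in fact automatic. If a complex matrix $Z$, with entrywise conjugate $Z^\#$, satisfies the commutation condition $Z^\#Z^\top=ZZ^*$, then $[Z^\#\ \ Z][Z^\#\ \ Z]^*=2ZZ^*$. So $Z$ has the same rank as $[Z^\#\ \ Z]$.
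\end{remark}

\subsection{Truncation of the hierarchy}

Let $\varrho^N$ solve \eqref{eq:Zakai} for $k\le N$, with $\varrho^N(\bff)=0$ for $k>N$. For the lowest level we omit the argument $\emptyset$, and we put $\hat\rho_t^N=\varrho_t^N/\|\varrho_t^N\|_\tr$, with $0/0=0$. This approximation need not be a positive operator.

\begin{theorem}
\label{thm:trunc}
Under the hypotheses of Theorem~\ref{thm:filter}, the truncated hierarchy has a unique solution satisfying \eqref{eq:growth}, and
\begin{equation}
\Bigl(\E\sup_{t\le T}\|\varrho_t-\varrho_t^N\|_\tr^2\Bigr)^{1/2}\le\delta_N:=\frac{C^{N+1}}{\sqrt{(N+1)!}}. \label{eq:rate}
\end{equation}
Under the physical law, for every $\eta>0$,
\begin{equation}
\mathbb P\Bigl(\sup_{t\le T}\|\hat\rho_t-\hat\rho_t^N\|_\tr>\eta\Bigr)\le\frac{2\delta_N}{\eta}. \label{eq:physical}
\end{equation}
The constant $C$ depends only on $T$, $\omega$, $G$, $\|H\|$ and the $\|L_j\|$. For every $T>0$ there is a qubit model for which the left side of \eqref{eq:rate} is at least $c^{N+1}/\sqrt{(N+1)!}$ for all $N$, with $c>0$.
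\end{theorem}

\begin{proof}
The integral operator in \eqref{eq:Zakai} is a finite sum. Each summand is a fixed superoperator combined with one of the following operations on scalar families $y$:
\begin{align*}
\text{neutral:}&\quad\int_0^ty_s(\bff)\,dA(s),\\
\text{closing:}&\quad\int_0^ty_s\bigl(\bff,\Pi_{s,a}/\|\Pi_{s,a}\|_1\bigr)\,dA(s),\\
\text{opening:}&\quad\sum_i\int_0^t\kappa(s)f_{i,a}(s)\,y_s(\bff\setminus f_i)\,ds .
\end{align*}
Here $\kappa$ is deterministic with $|\kappa|\le1$, and $A$ is an integrator. In a closing, $A$ absorbs the square-integrable factor $\|\Pi_{s,a}\|_1$. An opening raises the level $k$ at which a term is supported by one, and a closing lowers it by one.

Consider a term of the Picard series that lies at level $k$ and contains $l$ operations other than openings. We claim that its scalar coefficient belongs to $\mathcal G_l$ and satisfies
\begin{equation}
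\Bigl\|\sup_{s\le t}|y_s(\bff)|\Bigr\|_{L^2}\le C_0^l\,b_l(t)\prod_{i=1}^k\|f_i1_{[0,t]}\|_1 . \label{eq:term}
\end{equation}
This holds for the initial term. Lemma~\ref{lem:iter} carries it through neutral and closing operations. An opening preserves it because $b_l$ is nondecreasing and
\[
\sum_i\int_0^t\sum_a|f_{i,a}(s)|\prod_{i'\ne i}\|f_{i'}1_{[0,s]}\|_1\,ds=\prod_i\|f_i1_{[0,t]}\|_1 .
\]

Such a term has at most $k+l$ openings, and so at most $k+2l$ operations. For given $k$ and $l$, the sum over all terms of the $L^2$ norms of their maximal trace norms is therefore at most
\[
C^{k+l+1}(l!)^{-1/2}\prod_i\|f_i\|_2 .
\]
The Picard series thus converges to a solution of \eqref{eq:Zakai} that satisfies \eqref{eq:growth} and is continuous in trace norm. By uniqueness it equals $\varrho$.

Keeping only the terms that never pass above level $N$ gives a solution of the truncated hierarchy. The earlier uniqueness proof applies to it without change. A discarded term that ends at level zero has at least $N+1$ closings. Summing over $l\ge N+1$ proves \eqref{eq:rate}.

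Next, $\|\hat\rho_t-\hat\rho_t^N\|_\tr\le2\|\varrho_t-\varrho_t^N\|_\tr/\Tr\varrho_t$. Let $\vartheta$ be the first time at which $2\|\varrho_t-\varrho_t^N\|_\tr\ge\eta\Tr\varrho_t$, with $\vartheta=\infty$ if there is none. Optional stopping gives
\[
\mathbb P(\vartheta\le T)=\E[\Tr\varrho_\vartheta;\ \vartheta\le T]\le2\delta_N/\eta,
\]
which proves \eqref{eq:physical}.

For the lower bound take $n=m=1$ and
\[
\mu=0,\quad V=I,\quad K(t,s)=\mathrm{diag}(1,0),\quad G=[1\ \ 0],\quad
H=0,\quad L=\tfrac12|1\rangle\langle1|,\quad\rho=\tfrac12I .
\]
Then $\Pi(t,s)=\mathrm{diag}((1+t)^{-1},0)$ for $s<t$, and all operators in the hierarchy stay diagonal. On the entry $\langle1|\cdot|1\rangle$ we have $\mathcal L=0$, $\mathcal C=0$, $\mathcal H=1$ and $\mathcal D=(-1,0)^\top$. Every operation other than an opening is now an integral against $W$, so a term with $l$ such operations lies in the $l$th homogeneous Wiener chaos.

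The only discarded term at level zero with $l=N+1$ consists of $N+1$ openings followed by $N+1$ closings. At time $T$ it equals
\[
\frac12\int_{0<u_1<\dots<u_{N+1}<T}(-u_1)^{N+1}\prod_{i=1}^{N+1}\frac{dW(u_i)}{1+u_i}.
\]
Restricting to $u_1>T/2$ shows that its second moment is at least
\[
\frac1{4(N+1)!}\Bigl(\frac{T^3}{8(1+T)^2}\Bigr)^{N+1}.
\]
Orthogonality of the chaoses completes the proof.
\end{proof}

For a general kernel, each level of the hierarchy is a multilinear form on $\mathcal K$. For many kernels of interest only finitely many of its values are needed.

\begin{corollary}
Suppose in addition that $K(t,s)=D(t)E(s)$ for $s<t$, where $D$ and $E$ are real square-integrable matrices of sizes $2n\times d$ and $d\times2n$. Then $\varrho_t^N$ is computed by a closed system of $\binom{N+d}{d}$ equations for system operators, driven by $\hat x$ and $W$. For a fixed model and horizon, error at most $\delta$ in \eqref{eq:rate} is achieved with
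\[
O\Bigl(\bigl(\log(1/\delta)/\log\log(1/\delta)\bigr)^d\Bigr)
\]
operators as $\delta\to0$.
\end{corollary}

\begin{proof}
Put $E_t=E1_{[0,t]}(I+\Gamma K_t)^{-1}$, so that $\Pi(t,\cdot)=D(t)E_t$. For $t'<t$, split the integral in the equation for $E_t$ at $t'$. Uniqueness on $[0,t']$ gives
\[
E_t1_{[0,t']}=\Bigl(I_d-\int_{t'}^tE_t(u)\Gamma(u)D(u)\,du\Bigr)E_{t'} .
\]
Since $\sup_t\|E_t\|_2<\infty$, the matrix in parentheses is invertible whenever $t-t'$ is below a fixed threshold. Working backwards from $T$ in finitely many steps, we see that on $[0,t]$ every $\Pi_{t,a}$ is a linear combination of the $d$ rows of $E_T$.

By the Picard series, $\varrho_t^N(\bff)$ depends only on the restrictions of the $f_i$ to $[0,t]$. The equations therefore close on multisets of at most $N$ of these rows, and there are $\binom{N+d}{d}$ of them. Stirling's formula gives the last assertion.
\end{proof}

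This applies to stationary states with bounded rational spectral density, such as the finite-bandwidth squeezed light of a parametric oscillator below threshold.

\subsection{Characterization of the admissible states}
\label{sec:converse}

Both Theorem~\ref{thm:filter} and the white noise theory express the record as a square-integrable signal plus white noise. We show that this property, required for all quadratures, already forces \eqref{eq:class} when the system is absent.

\begin{proposition}
\label{prop:converse}
Let $\omega$ be a Gaussian state with mean in $\mathcal K$ and bounded covariance $\Sigma$. For measurable $u:[0,T]\to\mathbb R^{2n}$ with $|u(t)|=1$, consider the classical process $Z_u(t)=x(u1_{[0,t]})$. Then $\omega$ is admissible if and only if every $Z_u$ has a representation
\[
dZ_u=c(t)\bigl(\alpha_t\,dt+d\nu\bigr)
\]
in its own filtration, where $c>0$ is deterministic with $c$ and $1/c$ bounded, $\nu$ is a Wiener process, and $\alpha$ is adapted with $\int_0^T\alpha^2dt<\infty$ almost surely.
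\end{proposition}

\begin{proof}
If $\omega$ is admissible, use \eqref{eq:xhat} with $c=(u^\top Vu)^{1/2}$ and $G=u^\top/c$.

Conversely, the representation implies that the law of $\int c^{-1}dZ_u$ is absolutely continuous with respect to Wiener measure \cite{KZ71}. A Gaussian law with this property is equivalent to Wiener measure, and its covariance on test functions differs from the identity by a Hilbert--Schmidt operator \cite{She66}. So $u^\top\Sigma u-c^2$ is Hilbert--Schmidt. Let $A\subset[0,T]$ be measurable, and let $u$ be the $a$th coordinate vector on $A$ and the $b$th on its complement. It follows that $1_A\Sigma_{ab}1_{A^c}$ is Hilbert--Schmidt. With $s_A=1-2\cdot1_A$, the Hilbert--Schmidt norm
\[
q(A)=\|s_A\Sigma s_A-\Sigma\|_2
\]
is therefore finite for every $A$.

The rest is a standard argument about commutants modulo an operator ideal; compare \cite{JP72,Hoo77}. Measurable sets modulo null sets form a complete metric space with distance $|A\triangle A'|$. On it $q$ is lower semicontinuous, and $q(A\triangle A')\le q(A)+q(A')$. By Baire's theorem $q$ is bounded on a ball, and hence on all sets of sufficiently small measure. Every set is a disjoint union of a fixed number of such sets, so $q$ is bounded.

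The maps $D\mapsto s_A(\Sigma+D)s_A-\Sigma$ thus form a group of affine isometries of the symmetric Hilbert--Schmidt operators, and the orbit of zero is bounded. The centre of the smallest ball containing this orbit is a fixed point; call it $-K$. Then $V=\Sigma-K$ commutes with every $1_A$, so it is multiplication by a bounded symmetric matrix function.
\end{proof}

\section{Conclusion}
\label{sec:conclu}

We have extended the MIMO quantum filter from white Gaussian inputs to Gaussian inputs with a square-integrable mean and an additional square-integrable correlation kernel, for deterministic time-dependent quadrature measurements of any rank. The correlations enter through one Wiener--Hopf kernel. The filter can be computed by averaging a linear equation or by solving a hierarchy whose truncations converge faster than exponentially.

The results concern bounded system operators and a finite horizon, and the constants are not uniform in $T$. The lower bound in Theorem~\ref{thm:trunc} concerns this particular truncation, not all approximate filters. Proposition~\ref{prop:converse} does not exclude filters of a different form for more singular correlations, such as pure delays. Photon counting and measurement schedules that depend on the record are not treated here.

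\end{document}
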